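# A SHORT PROOF OF THE AUTOCATALYTIC COUPLING THEOREM FOR MARKOV CHAINS WITH A DENSITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Breyer and Roberts bound the distance to equilibrium of a Markov chain with a transition density by an expected product of rejection probabilities. We give a short, self-contained proof of this bound, with one index corrected, and of its convergence to zero for aperiodic, positive Harris recurrent chains. The proof uses no small sets and no ergodic, renewal or martingale convergence theorem.

*Mathematics Subject Classification.* Primary 60J05, Secondary 60J22.

*Key words and phrases.* Markov chains, coupling, total variation, aperiodicity.

## 1. Introduction

A classical way to prove that a Markov chain converges is to run it beside an independent stationary copy until the two meet. On a continuous state space they may never meet. Breyer and Roberts (2000) get around this by offering each move of the second chain to the first as a Metropolis–Hastings proposal. For independent chains $X_t$ and $Y_t$ with transition density $p$, the rejection probabilities and their products are

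$$w_s=\left(1-\frac{p(X_s,Y_{s+1})\,p(Y_s,X_{s+1})}{p(X_s,X_{s+1})\,p(Y_s,Y_{s+1})}\right)_+,\qquad W_t=\prod_{0\le s<t}w_s. \tag{1}$$

Their Theorem 5 concerns positive recurrent, aperiodic chains, with $Y_0$ drawn from the stationary distribution $\pi$. It says that

$$\|\mathbb P(X_t\in\cdot)-\pi\|_{TV}:=\sup_A|\mathbb P(X_t\in A)-\pi(A)|\le\mathbb E W_t \tag{2}$$

and that $\mathbb EW_t\to0$. The printed product also includes the factor $w_t$. This is an indexing slip, and in Section 3 we show that (2) is false with that factor and sharp without it.

The hard part of the theorem is the limit. The original argument for it, their Proposition 3, is brief because it takes two things for granted. The first is that $p$ is positive on a rectangle of positive measure, which can fail (Kendall and Montana, 2002; see also Section 2). The second is that the two chains visit a given set simultaneously infinitely often, which is where aperiodicity has to do its work.

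The usual complete proofs of convergence go through the existence theorem for small sets, the arithmetic of their return times, and a splitting construction (Meyn and Tweedie, 1993, Roberts and Rosenthal, 2004). Kulik and Scheutzow (2015) and Forré (2026) avoid small sets. In place of aperiodicity, however, they assume that the $n$-step laws are eventually non-singular or asymptotically equivalent to $\pi$. Scheutzow and Schindler (2021) obtain conditions of this kind from aperiodicity by invoking the classical convergence theorem. All these arguments concern the left side of (2), so the right side would need a further step.

We work directly with the right side. A sum of squares shows that the expected value of $W_\infty$, as a function of the two starting points, is unchanged along paths. Aperiodicity then forces it to be constant, and the same sum of squares shows that the constant is zero. Only basic integration theory and the Markov property are needed.

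The ingredients have precedents. The antisymmetry in Lemma 1 is the device Breyer and Roberts use for their Gamma Coupler. The sum of squares is the standard Dirichlet form computation, and stationarity plays a similar part in the recurrence lemma of Kulik and Scheutzow. Viewing an invariant function of two variables as a kernel goes back to the theory of weak mixing (Koopman and von Neumann, 1932). That a density produces atoms, which the dynamics must permute, is the principle behind the tail σ-field and operator proofs of convergence (Jamison and Orey, 1967, Foguel, 1969, Gerlach and Glück, 2019). Our contribution is the short route: the atoms are read off from the sections of a single function, so neither theory has to be developed.

Section 2 fixes the hypotheses. Section 3 proves the bound and Section 4 the limit. In Section 5, which is not needed for either, we recover the other results of Breyer and Roberts on this coupler, their Proposition 3 and Theorem 4.

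## 2. Transition Densities

Let $m$ be a σ-finite measure on an arbitrary measurable space $E$. Let $P(x,dy)=p(x,y)m(dy)$ be a Markov kernel, with $p$ finite and jointly measurable, and let $\pi$ be a stationary distribution.

The chain is *irreducible* if, from every state, it reaches each set of positive $\pi$-measure with positive probability. It is *positive recurrent* (in the sense of Harris) if these probabilities all equal one. A *cycle* of length $d\ge1$ is a family of disjoint measurable sets $D_i$, indexed modulo $d$, such that $\pi(D_0)>0$ and $P(x,D_{i+1})=1$ for all $x\in D_i$. The chain is *aperiodic* if it has no cycle of length $d\geq 2$.

We need two routine remarks on null sets.

**(a)** *For $\pi$-almost every $x$, we have $P(x,\cdot)\ll\pi$.* Indeed, $\pi$ has the density $q(z)=\int p(x,z)\pi(dx)$, so every $\pi$-null set lies in $\{q=0\}$ up to an $m$-null set. By stationarity, $P(x,\{q=0\})=0$ for $\pi$-almost every $x$.

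**(b)** *Let the chain be irreducible and aperiodic. If $(D_i)$ is a cycle except that $P(x,D_{i+1})=1$ holds only for $\pi$-almost all $x\in D_i$, then $d=1$ and $\pi(D_0)=1$.* Indeed, the sets $\{x\in D_i:P^n(x,D_{i+n})=1\text{ for all }n\}$ differ from the $D_i$ by $\pi$-null sets, by stationarity, and they form a true cycle. Aperiodicity gives $d=1$, and irreducibility then gives $\pi(D_0)=1$.

**Example: A walk with Cantor steps.** This example shows why we avoid rectangles on which $p>0$. On the circle $\mathbb R/\mathbb Z$ with Lebesgue measure $m$, let $K$ be closed and nowhere dense with $m(K)>0$, and put $p(x,y)=1_K(y-x)/m(K)$. The two-step density is a continuous function of $y-x$, positive on an arc. Some $n$-step density is therefore bounded away from zero, so the chain is positive recurrent and aperiodic. If $p>0$ on $C\times D$, then $D-C\subset K$. When $m(C)m(D)>0$ this is impossible, since $D-C$ contains an arc by Steinhaus's theorem.

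## 3. Exchanging Moves

The bound (2) comes from a symmetry of a single step. The denominators in (1) and below are almost surely positive.

**Lemma 1.** *Let $U$ and $V$ be independent, with densities $a$ and $b$, and let $w=\big(1-\frac{a(V)b(U)}{a(U)b(V)}\big)_+$. For every bounded measurable $f$,*

$$\mathbb E\big[(f(U)-f(V))\,w\big]=\mathbb Ef(U)-\mathbb Ef(V).$$

*Proof.* The right side minus the left side is

$$\iint\big(f(u)-f(v)\big)\min\{a(u)b(v),\,a(v)b(u)\}\,m(du)\,m(dv).$$

Exchanging $u$ and $v$ reverses the sign of this integral, so it vanishes. □

Now let $X$ and $Y$ be independent chains with kernel $P$, and let $Y_0\sim\pi$. Conditioning on both paths up to time $s$ and applying Lemma 1, we get

$$\mathbb E\big[(f(X_{s+1})-f(Y_{s+1}))W_{s+1}\big]=\mathbb E\big[(Pf(X_s)-Pf(Y_s))W_s\big].$$

Iterating down to $W_0=1$ gives

$$\mathbb E\big[(f(X_t)-f(Y_t))W_t\big]=\mathbb E\big[P^tf(X_0)-P^tf(Y_0)\big]=\mathbb Ef(X_t)-\int f\,d\pi. \tag{3}$$

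Taking $f=1_A$ proves (2).

**Example: Two states.** Let the chain on $\{0,1\}$ change state with probability $\alpha\in(0,\frac12)$, and let $X_0=0$. The left side of (2) is $\frac12(1-2\alpha)^t$. The factor $w_s$ vanishes unless $X_s\ne Y_s$ and neither chain moves, in which case it equals $1-\alpha^2/(1-\alpha)^2$. Hence $\mathbb EW_t=\frac12(1-2\alpha)^t$ for $t\ge1$. So (2) is an equality for $t\ge 1$, and it fails if $W_t$ is replaced by $W_{t+1}$.

## 4. Two Independent Chains

Aperiodicity enters only through the next lemma, which says that the pair $(X,Y)$ is ergodic.

**Lemma 2.** *Let $X$ and $Y$ be independent stationary chains with the same irreducible, aperiodic transition density. If $h$ is bounded and measurable and $h(X_0,Y_0)=h(X_1,Y_1)$ almost surely, then $h$ is constant $\pi\otimes\pi$-almost everywhere.*

*Proof.* Put $x$ and $u$ in the same *class* if $h(x,\cdot)=h(u,\cdot)$ $\pi$-almost everywhere. Classes are measurable by Fubini's theorem. For the class $[x]$ of $x$, define

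$$[x]^+=\{x':h(x',Y_1)=h(x,Y_0)\text{ almost surely}\}.$$

Since $Y_0\sim\pi$, this set does not depend on the representative $x$. Since $Y_1\sim\pi$, it is either empty or a single class. The hypothesis, independence and Fubini's theorem give

$$P(x,[x]^+)=1\quad\text{for $\pi$-almost every }x. \tag{4}$$

By (4) and remark (a), some class $D_0$ has $\pi(D_0)>0$. Define $D_{n+1}=D_n^+$ recursively. By (4) and stationarity, $\pi(D_{n+1})\ge\pi(D_n)$, so every $D_n$ is a class of measure at least $\pi(D_0)$. Distinct classes are disjoint, so there is a first repetition $D_k=D_j$ with $j<k$. By (4), remark (b) applies to $D_j,\dots,D_{k-1}$, and it shows that $\pi(D_j)=1$.

Thus $h(x,y)$ agrees almost everywhere with a function of $y$ alone. With the two chains interchanged, it also agrees almost everywhere with a function of $x$ alone. Hence it is constant almost everywhere. □

**Theorem 3** (Breyer and Roberts). *Let $X$ and $Y$ be independent Markov chains with an irreducible, aperiodic transition density $p$ and stationary distribution $\pi$, and let $Y_0\sim\pi$. Then (2) holds for all $t$, and $\mathbb EW_t\to0$ for $\pi$-almost every starting point of $X$. If $p$ is positive recurrent, then $\mathbb EW_t\to0$ for every law of $X_0$.*

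*Proof.* The bound was proved in Section 3. The products $W_t\in[0,1]$ decrease to $W_\infty$, so we must show that $\mathbb EW_\infty=0$. Let $h(x,y)=\mathbb E_{x,y}W_\infty$, where the subscripts give the starting points.

Suppose first that $X_0\sim\pi$, and write $H_s=h(X_s,Y_s)$. The Markov property gives $H_0=\mathbb E[w_0H_1\mid X_0,Y_0]$. Therefore $\mathbb E[w_0H_0H_1]=\mathbb EH_0^2=\mathbb EH_1^2$, and so

$$\mathbb E(H_1-H_0)^2+2\,\mathbb E\big[(1-w_0)H_0H_1\big]=0. \tag{5}$$

Both terms are nonnegative, so both vanish. By the first and Lemma 2, $h$ equals a constant $c$ almost everywhere. By the second, $c^2\,\mathbb E(1-w_0)=0$. Now

$$\mathbb E\int p(X_0,z)\,p(Y_0,z)\,m(dz)=\int q^2\,dm>0,$$

so with positive probability the set $\{z:p(X_0,z)p(Y_0,z)>0\}$ has positive $m$-measure. In that case $X_1$ and $Y_1$ both fall in it with positive conditional probability, and then $w_0<1$. Hence $c=0$. The set $G=\{x:\int h(x,y)\pi(dy)=0\}$ therefore has $\pi(G)=1$, which is the claim for almost every starting point.

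Finally, let $p$ be positive recurrent and $X_0$ arbitrary. The first time $\tau$ at which $X$ is in $G$ is almost surely finite. Given the path $X$, the variable $Y_\tau$ has law $\pi$. Consequently

$$\mathbb EW_\infty\le\mathbb E\prod_{s\ge\tau}w_s=\mathbb E\,h(X_\tau,Y_\tau)=0.\qquad\square$$

Positive recurrence is sometimes taken to mean only irreducibility together with a stationary distribution. Theorem 3 covers that reading too, and the exceptional null set of starting points is then unavoidable. For instance, a walk on $\{0,1,2,\dots\}$ with upward drift, absorbed at $0$, does not converge to $\pi=\delta_0$ from any other state (Kulik and Scheutzow, 2015, Example 1).

## 5. The Autocatalytic Coupler

So far no coupled process has been constructed. We now recall the one that led Breyer and Roberts to (1).

**Requires:** A starting point $x$; i.i.d. jointly measurable random maps $F_t$ with $F_t(z)\sim P(z,\cdot)$; a chain $Y$, the *catalyst*, with a transition density $\kappa$ and any initial law; and i.i.d. uniform variables $\xi_t$ on $[0,1]$. The three families are independent.

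**Returns:** A process $Z$ with $Z_0=x$. The coupler is *autocatalytic* when $\kappa=p$.

**Method:** With $U=F_{t+1}(Z_t)$ and $V=Y_{t+1}$, put

$$Z_{t+1}=\begin{cases}V&\text{if }p(Z_t,V)\,\kappa(Y_t,U)>\xi_{t+1}\,p(Z_t,U)\,\kappa(Y_t,V),\\ U&\text{otherwise.}\end{cases} \tag{6}$$

Breyer and Roberts regard $Z$ as non-Markovian, and they derive its limit theorems from coalescence with $Y$. In fact, although the successive modified maps may be dependent, each single path is a Markov chain.

**Theorem 4.** *Let $Z$ be defined by (6).*

1. *$Z$ is a Markov chain with kernel $P$. In particular $Z_t\sim P^t(x,\cdot)$, and every central limit theorem for the original chain started at $x$ holds for $Z$.*
2. *If $p$ is positive recurrent, then $t^{-1}\sum_{s=1}^tf(Z_s)\to\int f\,d\pi$ almost surely, for every real $\pi$-integrable $f$.*
3. *If $p$ is positive recurrent and aperiodic and $\kappa=p$, then almost surely $Z_t=Y_t$ for all large $t$.*

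*Proof.* (1) Let $\mathcal F_t$ be generated by the $F_s$, $Y_s$ and $\xi_s$ with $s\le t$. Given $\mathcal F_t$, the variables $U$ and $V$ are independent with densities $a=p(Z_t,\cdot)$ and $b=\kappa(Y_t,\cdot)$. Rule (6) keeps $U$ with the probability $w$ of Lemma 1. Hence, for bounded $f$,

$$\mathbb E[f(Z_{t+1})\mid\mathcal F_t]=\mathbb E\big[f(V)+(f(U)-f(V))w\mid\mathcal F_t\big]=Pf(Z_t).$$

(2) By part 1, this is the ordinary strong law for $P$, which Breyer and Roberts take as known. We recall its standard derivation (compare Asmussen and Glynn, 2011). By Birkhoff's theorem, the averages along a stationary chain $X$ converge to a limit $L$ with mean $\int f\,d\pi$. For real $r$, let $g(z)$ be the probability, starting from $z$, that the averages converge to a limit exceeding $r$. Then $Pg=g$, and the stationary martingale $g(X_t)$ converges to $1_{\{L>r\}}$. So $g\in\{0,1\}$ almost everywhere. The set $\{g=1\}$ is absorbing, and by irreducibility its $\pi$-measure is $0$ or $1$. Thus $L$ is constant, and the strong law holds from a set of starting points of full $\pi$-measure. By positive recurrence, $Z$ reaches that set.

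(3) Let $X_t=F_t\circ\cdots\circ F_1(x)$, which is independent of $Y$. The processes $Z$ and $X$ agree before the first acceptance in (6). The probability that no acceptance ever occurs is therefore $\mathbb EW_\infty=\mathbb E\,h(x,Y_0)$, with $h$ as in the proof of Theorem 3. Since $0\le h\le1$ and $h=0$ almost everywhere, that theorem gives, for every $y$,

$$h(x,y)\le\mathbb E_{x,y}\,h(X_t,Y_t)\le\|P^t(x,\cdot)-\pi\|_{TV}+\|P^t(y,\cdot)-\pi\|_{TV}\longrightarrow0.$$

So an acceptance occurs almost surely. Once $Z_t=Y_t$, the test in (6) reduces to $1>\xi_{t+1}$, and the two processes stay together. □
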